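# Asymptotically Sharp Performance Bounds for Any-Fit Decreasing Packing Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list $L$ of numbers in $(0,1]$ is to be packed into unit bins, of which at least $L^*$ are needed. An *any-fit decreasing* packing takes the numbers from largest to smallest and opens a bin only when the current number fits in no open bin. Johnson, Demers, Ullman, Garey and Graham showed that two such algorithms, first-fit decreasing and best-fit decreasing, use at most $\frac{11}{9}L^*+4$ bins. We show that every any-fit decreasing packing uses at most $\frac{11}{9}L^*+\frac1{36}v+\frac{77}{60}$ bins. Here $v\le L^*$ counts the bins passed over in one specific way, and $v=0$ for those two algorithms. Both coefficients are best possible, and worst-fit decreasing has asymptotic ratio exactly $\frac54$. When $v=0$ we replace $\frac{11}{9}$ by a smaller coefficient unless exactly $\frac23L^*$ of the numbers exceed $\frac12$. Finally, we determine the asymptotic ratios of these three algorithms on lists drawn from an arbitrary interval $(\alpha,\beta]$.

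## 1. Introduction

The bin packing problem asks for the least number $L^*$ of unit bins that will hold a given list $L$ of numbers in $(0,1]$. The problem is NP-hard, and a standard remedy is to sort the list and pack it greedily. An element may then fit in several bins, and some rule must choose among them. In this paper we determine how much that choice matters in the worst case, and which choices do the harm.

The *gap* of a bin is its unused capacity. We consider the following scheme.

**ALGORITHM (Any-fit decreasing, or AFD).** Take the elements of $L$ in nonincreasing order. If the current element fits in some nonempty bin, put it in any such bin. Otherwise open a new bin for it.

First-fit decreasing (FFD) chooses the earliest suitable bin, best-fit decreasing (BFD) one with the least gap, and worst-fit decreasing (WFD) one with the greatest gap. We write $|P|$ for the number of bins in a packing $P$, and $A(L)$ for the number used by an algorithm $A$. For $0\le\alpha<\beta\le1$ put

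$$R_A(\alpha,\beta)=\limsup_{n\to\infty}\ \max\{A(L)/n:\ L\subseteq(\alpha,\beta],\ L^*=n\}.$$

Johnson, Demers, Ullman, Garey and Graham [8] obtained the bound $\frac{11}9L^*+4$ for FFD and BFD, with the details given in [6], and showed that $\frac{11}9$ is best possible. For FFD the additive constant was lowered by Baker [1], Yue [10] and others, and finally to its best value $\frac69$ by Dósa, Li, Han and Tuza [4], [5]. For a general AFD algorithm, Johnson [6], [7] proved $\frac{11}9\le R_A(0,1)\le\frac54$ (see also [2]); we know of no later work on this gap. The values $R_{\rm FFD}(0,\beta)$ were found in [8] for $\beta>\frac15$, and by Csirik [3] and Xu [9] for smaller $\beta$. The first open problem in [8] asks for the behavior of FFD and BFD when sizes are bounded from below as well.

Call an element *large* if it exceeds $\frac12$, and *small* otherwise. Let $\ell$ be the number of large elements. A bin is *bare* while it holds a large element and nothing else. It is *bypassed* if, while it is bare, an element that would fit in it is put in another bare bin with a strictly greater gap. Let $v$ be the number of bypassed bins, so that $v\le\ell\le L^*$. Clearly $v=0$ for BFD. The same holds for FFD, because the gaps of the bare bins are nondecreasing in the order of opening.

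Our results are as follows.

1. Every AFD packing $P$ satisfies
$$|P|\le\tfrac{11}9L^*+\tfrac1{36}v+\tfrac{77}{60},$$
and neither $\frac{11}9$ nor $\frac1{36}$ can be lowered.

2. If $v=0$ and $\theta=\ell/L^*$, then
$$|P|\le\max\Big\{\tfrac{29}{24},\ \min\big(\tfrac76+\tfrac\theta{12},\ \tfrac{19}{15}-\tfrac\theta{15}\big)\Big\}L^*+\tfrac{77}{60}.$$
This coefficient is below $\frac{11}9$ unless $\theta=\frac23$, and it is best possible for $\frac12\le\theta\le\frac23$.

3. If $\alpha<\frac14$ and $\beta>\frac12$, then $R_A(\alpha,\beta)=\frac{11}9$ for every AFD algorithm that never bypasses a bin, whereas $R_{\rm WFD}(\alpha,\beta)=\frac54$.

4. On every other interval all AFD algorithms have the same ratio, given explicitly in §2.

The first result contains both the $\frac{11}9$ theorem of [8] and Johnson's asymptotic bound $\frac54$. For FFD alone its additive constant is weaker than that of [4], [5]; what is new for FFD is the second result, and the fourth when $\alpha>0$.

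The proofs are self-contained, but use several earlier ideas. Weighting functions, $k$-pieces and discounts come from [6], [8]. Baker [1] used weights that depend on the element opening the last bin, and in part on which other sizes open bins. He also subtracted the weight packed with large elements. We extend his weights to a single recursion over all the sizes that open bins, and add a transfer of weight between the bins of an optimal packing.

## 2. Any-fit decreasing

We begin with examples. The first extends the $\frac{11}9$ example of [8] by a family of bins, each of which WFD fills with a slightly oversized element.

**THEOREM 2.1.** *Let $N\ge1$ and $n,r\ge0$ be integers with $4\mid n$ and $6\mid r$. There is a list with $L^*=9N+n+r$ and $\ell=6N+n$ whose WFD packing has $v=n$ and*
$$|P|=11N+\tfrac54n+\tfrac76r.$$
*If $n=0$, every AFD packing of the list has this many bins. The list may be chosen in any interval $(\alpha,\beta]$ with $\alpha<\frac14$ and $\beta>\frac12$.*

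*Proof.* Let $0<\varepsilon\le\frac1{100}$ be small, put $x=\frac14-2\varepsilon$, and choose
$$\tfrac14+\varepsilon>c_1>\dots>c_n>\tfrac14+\tfrac23\varepsilon.$$
Let $L$ consist of the contents of the following completely filled bins:

- $6N$ bins $\{\frac12+\varepsilon,\ \frac14+\varepsilon,\ x\}$;
- $3N+r$ bins $\{\frac14+2\varepsilon,\ \frac14+2\varepsilon,\ x,\ x\}$;
- the $n$ bins $\{1-x-c_i,\ c_i,\ x\}$.

Call the elements in $(\frac14,\frac13)$ medium. The large elements open $6N$ bins with gap $\frac12-\varepsilon$ and $n$ bins with the smaller gaps $x+c_i$. WFD puts the first $6N$ medium elements in the former bins, leaving gaps below $x$. This bypasses all $n$ of the latter bins, and no other bin is ever bypassed.

For $1\le i\le n$, the $(6N+i)$th medium element goes into the gap $x+c_i$. It exceeds $c_i$, so it too leaves a gap below $x$. The other $6N+2r$ medium elements are packed three to a bin, again leaving gaps below $x$. Finally the $12N+n+2r$ copies of $x$ are packed four to a bin. This gives the stated total. When $n=0$, every step is forced up to symmetry. ∎

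For $r=0$ these packings satisfy $|P|=\frac{11}9L^*+\frac1{36}v$ exactly. For all $r$ they satisfy $|P|=\frac76L^*+\frac1{12}\ell$. This proves the sharpness assertions in results 1 and 2. Taking $N=1$, $r=0$ and $n\to\infty$ gives the ratio $\frac54$ for WFD.

To describe the other intervals, put
$$F_k=1+\frac{k-1}{k(k+1)},\qquad G_k=F_k+\frac1{k(k+1)(k+2)},$$
$$\xi_k=\frac{k^2+1}{k^3+3k^2+k+1},\qquad d_k=\frac{1-\xi_k}{k}.$$
The numbers $F_k$, $G_k$ and $d_k$ are those that govern $R_{\rm FFD}(0,\beta)$ in [3], [8], [9]. For instance $F_2=F_3=\frac76$, $G_3=\frac{71}{60}$, $\xi_3=\frac5{29}$ and $d_3=\frac8{29}$. For $k\ge3$, direct calculation gives $\frac1{k+3}<\xi_k<\frac1{k+2}$ and
$$\frac{k-1}2\cdot\frac{1-x}k+\frac{1-x}{k+1}+\frac{k+3}2\,x<1\iff x<\xi_k.\tag{2.1}$$

Define $\rho(\alpha,\beta)$ to be the greatest of the following numbers:

- $1$;
- $F_k$, for each $k\ge2$ with $\alpha<\frac1{k+1}<\beta$;
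- $G_k$, for each odd $k\ge3$ with $\alpha<\xi_k$ and $d_k<\beta$.

**THEOREM 2.2.** *For every AFD algorithm $A$ we have $R_A(\alpha,\beta)\ge\rho(\alpha,\beta)$.*

*Proof.* Let $X\subseteq(\alpha,\beta]$ be a multiset with sum at most $1$ and least element $x$. Suppose $\lfloor1/s\rfloor s+x>1$ for all $s\in X$. Let $L$ consist of $M$ copies of $X$, where every $\lfloor1/s\rfloor$ divides $M$. Any AFD packing keeps different sizes apart, and so uses $M\sum_{s\in X}\lfloor1/s\rfloor^{-1}$ bins, while $L^*\le M$.

To obtain $F_k$, take $k-1$ copies of $\frac1{k+1}+2\varepsilon$ and two of $\frac1{k+1}-(k-1)\varepsilon$, with $\varepsilon$ small. The resulting ratio is at least $\frac{k-1}k+\frac2{k+1}=F_k$.

To obtain $G_k$, choose $x$ slightly below $\xi_k$. Take $\frac{k-1}2$ copies of $\frac{1-x}k+\varepsilon$, one of $\frac{1-x}{k+1}+\varepsilon$, and $\frac{k+3}2$ of $x$. By (2.1) these fit in a bin when $\varepsilon$ is small. The ratio is at least $\frac{k-1}{2k}+\frac1{k+1}+\frac{k+3}{2(k+2)}=G_k$. ∎

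The rest of the paper proves the matching upper bounds.

**THEOREM 2.3.** *Let $P$ be any AFD packing of any list $L$. Then either $|P|<\frac{29}{24}L^*+1$, or both of the following hold:*
$$|P|\le\tfrac76L^*+\tfrac1{12}\ell+\tfrac{77}{60},\tag{2.2}$$
$$|P|\le\tfrac{19}{15}L^*-\tfrac1{15}\ell+\tfrac1{20}v+\tfrac{77}{60}.\tag{2.3}$$
*In either case $|P|\le\frac{11}9L^*+\frac1{36}v+\frac{77}{60}$.*

The last assertion follows from the first: we have $\frac{29}{24}<\frac{11}9$, and we may add $\frac49$ of (2.2) to $\frac59$ of (2.3).

**THEOREM 2.4.** *If $\alpha\ge\frac14$ or $\beta\le\frac12$, then $R_A(\alpha,\beta)=\rho(\alpha,\beta)$ for every AFD algorithm $A$.*

Theorems 2.1 and 2.3, with $v\le L^*$, settle the remaining intervals.

**COROLLARY.** *Let $\alpha<\frac14$ and $\beta>\frac12$. Then $R_{\rm WFD}(\alpha,\beta)=\frac54$. Every AFD algorithm $A$ that never bypasses a bin, in particular FFD and BFD, has $R_A(\alpha,\beta)=\frac{11}9$.*

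## 3. Upper bounds for restricted lists

Let $x$ be the element that opens the last bin of an AFD packing $P$. If $x$ is large, then $|P|=L^*$, so we assume from now on that $x$ is small. Deleting the elements after $x$ preserves $|P|$ and $\ell$, and does not increase $L^*$ or $v$. We may therefore assume that $x$ is the last element. Every bin but the last then has a final gap below $x$, and hence
$$|P|<\lambda L^*+1,\qquad\text{where }\lambda=\frac1{1-x}.\tag{3.1}$$

When (3.1) is not enough we use weights. We show that the bins of $P$ have average weight about $1$ or more, and then bound the weight that any one bin can hold.

A number in $(\frac1{k+1},\frac1k]$ is a *$k$-piece*. Let $O\subseteq(0,\frac12]$ be a finite set with least member $x$, and let $x$ be a $K$-piece. Define $w=w_O$ on $[0,\frac12]$ by
$$w(s)=\begin{cases}0&\text{if }s<x,\\ \big(1-w(1-ks)\big)/k&\text{if }s\in O\text{ is a }k\text{-piece},\\ w\big(\max\{o\in O:o<s\}\big)&\text{otherwise.}\end{cases}$$
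A $k$-piece $s$ has $0\le1-ks<\frac1{k+1}<s$, so the recursion is well founded. Note that $w(x)=1/K$. For a multiset $X$, let $w(X)$ be the sum of the weights of its members.

**LEMMA 3.1.** *The function $w$ is nondecreasing. If $s$ is a small $k$-piece, $t\ge0$ and $ks+t\le1$, then*
$$k\,w(s)+w(t)\le1.\tag{3.2}$$
*In particular $w(s)\le1/k$. If $s\in O$, then also $w(s)\ge1/(k+1)$.*

*Proof.* Induction through $O$ gives $0\le w(s)\le1/k$ for every $k$-piece $s$. Hence $f(s)=(1-w(1-ks))/k$ lies in $[\frac1{k+1},\frac1k]$ for every $k$-piece $s$.

Suppose $w$ is nondecreasing on $[0,\frac1{k+1}]$, as it is for $k=K$. Then $f$ is nondecreasing on the $j$-pieces for each $j\ge k$. By the bounds just given, it is nondecreasing on all of $(0,\frac1k]$. Since $w=f$ on $O$, the function $w$ is nondecreasing on $[0,\frac1k]$.

By downward induction on $k$, both functions are nondecreasing throughout, and so $w\le f$. Thus $kw(s)\le1-w(1-ks)\le1-w(t)$. ∎

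**LEMMA 3.2.** *Let $O$ be the set of sizes of the small elements that open bins of $P$.*

(i) *If $h$ bins of $P$ contain no large element, their total weight is at least $h-\sum_{k=2}^K1/k$.*

(ii) *If $a$ is large and $1-a\ge x$, then the bin of $a$ receives a small element. The first such element, $z(a)$, has $w(z(a))=w(1-a)$.*

*Proof.* (i) Let these bins be $B_1,\dots,B_h$, opened by $o_1\ge\dots\ge o_h=x$. Let $o_i$ be a $k_i$-piece, and put $w_i=w(o_i)$ and $w_{h+1}=0$. We show that
$$w(B_i)\ge1-(k_i-1)(w_i-w_{i+1}).\tag{3.3}$$
For $i=h$ both sides equal $1/K$.

Let $i<h$. When $o_{i+1}$ opens its bin, $B_i$ holds at least $k_i$ elements, since otherwise $o_{i+1}$ would fit. The first $k_i$ of them therefore weigh at least $w_i+(k_i-1)w_{i+1}$, and they leave a gap of at least $1-k_io_i$.

If $1-k_io_i\ge x$, let $o$ be the greatest member of $O$ not exceeding $1-k_io_i$. Since $o<o_i$, an element of size $o$ opens a later bin. By then $B_i$ must have received a $(k_i+1)$st element, which has size at least $o$. In every case, then, the elements of $B_i$ after the first $k_i$ weigh at least $w(1-k_io_i)=1-k_iw_i$. This proves (3.3).

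The indices with $k_i\ge k$ form a final segment, on which $w_i\le1/k$. Hence
$$\sum_i(k_i-1)(w_i-w_{i+1})=\sum_{k=2}^K\ \sum_{i:\,k_i\ge k}(w_i-w_{i+1})\le\sum_{k=2}^K\frac1k.$$

(ii) Let $o$ be the greatest member of $O$ not exceeding $1-a$. When an element of size $o$ opens a bin, the bin of $a$ cannot be bare. Thus $o\le z(a)\le1-a$. ∎

The next lemma applies to an arbitrary set $O$, whether or not it comes from a packing.

**LEMMA 3.3.** *Suppose $O\subseteq(\alpha,\beta]$ and $\lambda=1/(1-x)>\rho$, where $\rho=\rho(\alpha,\beta)$. Then $w(X)\le\rho$ for every multiset $X$ of small numbers with sum at most $1$.*

*Proof.* Call $s\in O$ *minimal* if every smaller number has smaller weight. Discard the members of $X$ of weight $0$, and replace each of the others by the minimal number of the same weight. We may thus assume that $X$ is nonempty and consists of minimal numbers.

A minimal $k$-piece $s$ is *full* if $ks+x>1$, and *reduced* otherwise. By the definition of $w$ and (3.2),
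$$\text{full:}\quad w(s)=\frac1k,\quad s>\frac{1-x}k;\qquad\qquad\text{reduced:}\quad w(s)\le\frac{K-1}{Kk},\quad s>\frac1{k+1}.$$
The only minimal $K$-piece is $x$, which is full. Every minimal $(K-1)$-piece is full, since a reduced one would weigh no more than $x$.

**CLAIM 3.3.1.** *Suppose $K=j+3$ with $j\ge3$, and $\lambda>F_j$. Put $D=j(j+1)(j+2)$ and $\Lambda=\frac{j+3}{j+2}=F_j+\frac2D$. Then every minimal $s\le1/j$ has $w(s)<\lambda s\le\Lambda s$. If $s$ is reduced, then $\Lambda s-w(s)$ exceeds $2/D$ when $j\ge4$, and exceeds $\frac1{45}$ when $j=3$.*

*Proof.* We have $\lambda\le\Lambda$ because $x\le1/K$. For full $s$ the inequality $w(s)<\lambda s$ is immediate. A reduced $s$ is a $k$-piece with $k\in\{j,j+1\}$, and $w(s)\le1/(\Lambda k)$. Hence
$$\frac{w(s)}s<\frac{j+1}{\Lambda j}=1+\frac2{j(j+3)}\le F_j<\lambda.$$
Also $D(\Lambda s-w(s))>D\big(\frac\Lambda{k+1}-\frac1{\Lambda k}\big)$. For $k=j$ and $k=j+1$ the right side equals, respectively,
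$$\frac{j^2+j-4}{j+3}\qquad\text{and}\qquad\frac{j(j^2+3j+1)}{(j+2)(j+3)}.$$
Both are at least $2$ when $j\ge4$, and at least $\frac43$ when $j=3$. ∎

Let the largest member of $X$ be an $m$-piece. Note that $|X|\le K$. If $m=K$, then $w(X)\le1$. Otherwise $\alpha<x\le\frac1{m+1}<\beta$, so
$$F_m\le\rho<\lambda.$$
The inequality $\lambda>F_m$ says that $1/x<m+3+\frac2{m-1}$. Thus $K\le m+3$ if $m\ge3$, and $K\le6$ if $m=2$. Put $D=m(m+1)(m+2)$, so that
$$D(F_m-1)=m^2+m-2,\qquad D(G_m-1)=m^2+m-1.$$

*Case 1: $|X|\le m+1$.* If $|X|\le m$, then $w(X)\le1$, so let $|X|=m+1$. If at most $m-1$ members are $m$-pieces, then $w(X)\le\frac{m-1}m+\frac2{m+1}=F_m$. Otherwise $X$ consists of $m$ $m$-pieces and one number $t\le\frac1{m+1}$. Applying (3.2) to $t$ and the least of the $m$-pieces gives $w(X)\le1+\frac{m-1}mw(t)\le F_m$.

In the remaining cases $m+2\le|X|\le K$.

*Case 2: $K=m+2$.* Here $|X|=m+2$. Let $X$ contain $n_1$ full $m$-pieces, $n_2$ reduced $m$-pieces and $n_3$ $(m+1)$-pieces. Its other members equal $x$.

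Put $\sigma=1-(m+2)x$. Then $0<\sum_{s\in X}(s-x)\le\sigma<x$. For the three kinds of pieces, $s-x$ exceeds, respectively,
$$\frac{\sigma+x}m>\frac{2\sigma}m,\qquad\frac{\sigma+x}{m+1}>\frac{2\sigma}{m+1},\qquad\frac\sigma{m+1}.$$
Summing, and using integrality, we get
$$2(m+1)n_1+2mn_2+mn_3\le m^2+m-1.$$
Comparing each weight with $\frac1{m+2}$ gives
$$D(w(X)-1)\le2(m+1)n_1+(m+1)n_2+mn_3.$$
Thus $w(X)\le F_m$ unless $n_2=0$ and $2(m+1)n_1+mn_3=m^2+m-1$.

In that event $w(X)=G_m$. Moreover $2n_1<m$ and $2n_1\equiv-1\pmod m$. So $m$ is odd, $n_1=\frac{m-1}2$ and $n_3=1$. Now (2.1) gives $\alpha<x<\xi_m$, and hence $\beta>\frac{1-x}m>d_m$. Therefore $G_m\le\rho$.

*Case 3: $m\ge3$ and $K=m+3$.* We use Claim 3.3.1 with $j=m$. If $x\in X$, then
$$w(X)\le\tfrac1K+\lambda(1-x)=1+\tfrac1{m+3}\le F_m.$$
So assume $x\notin X$. Observe that $G_m\le\rho$ whenever $m$ is odd and $X$ contains a full $m$-piece, because $x\le\frac1{m+3}<\xi_m$.

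Suppose every member of $X$ is full. Then $Dw(X)$ is an integer less than $DF_m+2$. For odd $m$ this gives $w(X)\le G_m\le\rho$. For even $m$, the integers $D/m$, $D/(m+1)$, $D/(m+2)$ and $DF_m$ are all even, so $w(X)\le F_m$.

Suppose some member is reduced. The claim gives $w(X)\le\Lambda-2/D=F_m$, unless $m=3$ and exactly one member is reduced. In that event $w(X)<\frac65-\frac1{45}<G_3$, which suffices if $X$ contains a full 3-piece. If it does not, the reduced member is its only 3-piece, and weighs at most $\frac5{18}$. The other weights are $\frac14$ or $\frac15$. Their total is below $\frac65\cdot\frac34=\frac{18}{20}$, so $w(X)\le\frac5{18}+\frac{17}{20}<F_3$.

*Case 4: $m=2$ and $K=5$.* Since $x>\frac16$, the multiset $X$ consists of one 2-piece $s$ and three numbers at most $\frac13$. In this case we measure weights in sixtieths, and must show $w(X)\le70$. The possible members are as follows.

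| member | $x$ | 4-piece | reduced 3-piece | full 3-piece | reduced 2-piece | full 2-piece |
|---|---|---|---|---|---|---|
| weight | $12$ | $15$ | $\le16$ | $20$ | $\le24$ | $30$ |
| size exceeds | $\frac16$ | $\frac{1-x}4$ | $\frac14$ | $\frac{1-x}3$ | $\frac13$ | $\frac{1-x}2$ |

Suppose $s$ is full. At least two of the other members equal $x$, since $\frac{1-x}2+2\cdot\frac{1-x}4+x=1$. None is a full 3-piece, since $\frac56(1-x)+2x>1$. So $w(X)\le30+16+12+12=70$.

Suppose $s$ is reduced. There is at most one 3-piece, since $\frac13+\frac24+\frac16=1$. Without a full 3-piece, $w(X)\le24+16+15+15=70$. With a full 3-piece and two copies of $x$, $w(X)\le68$.

Otherwise $X$ contains a full 3-piece and a 4-piece $t$. Its last member is $x$, since $\frac13+\frac56(1-x)\ge1$. Now $s<\frac7{12}-t$, so $2s+t<1$, and (3.2) gives $w(s)\le22.5$. Thus $w(X)\le22.5+20+15+12<70$.

*Case 5: $m=2$ and $K=6$.* Here $\frac17<x\le\frac16<\xi_3$ and $\beta>\frac13>d_3$. So it suffices to prove $w(X)\le G_3=\frac{71}{60}$.

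First suppose $X$ contains two 2-pieces $s\ge s'$. It then has exactly two other members $t\ge t'$, with $t<\frac15$ and $t'<\frac16$. We have $2s'+t\le1$. Since $s<\frac23-2t'$, we also have $2s+t'<1$. By (3.2),
$$w(X)\le1+\tfrac12\big(w(t)+w(t')\big)\le\tfrac{71}{60}.$$

Now let $s$ be the only 2-piece, and let $Y$ be the rest of $X$. Claim 3.3.1 applies to the members of $Y$ with $j=3$ and $\Lambda=\frac65$. If the sum of $Y$ is below $\gamma$, one of the following therefore holds:

- $x\in Y$, and $w(Y)\le\frac16+\lambda(\gamma-x)$;
- $Y$ has a reduced member, and $w(Y)<\frac65\gamma-\frac1{45}$;
- all members of $Y$ are full, and $w(Y)$ is a multiple of $\frac1{60}$ below $\frac65\gamma$.

If $s$ is full, take $\gamma=\frac{1+x}2\le\frac7{12}$. The first bound is then $\frac23$. Each alternative gives $w(Y)\le\frac{41}{60}$, as required.

If $s$ is reduced, take $\gamma=\frac23$. The first bound is then $\frac76-\frac\lambda3<\frac79$. Each alternative gives $w(Y)\le\frac{47}{60}$, which suffices if $w(s)\le\frac25$.

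There remains a reduced $s$ with $w(s)>\frac25$, that is, with $0<w(1-2s)<\frac15$. Every minimal number other than $x$ weighs at least $\frac15$. Hence $w(1-2s)=\frac16$ and $w(s)=\frac5{12}$, and every member of $Y$ other than $x$ exceeds $1-2s$.

If $s\ge\frac{13}{36}$, then $w(X)\le\frac5{12}+\frac65\cdot\frac{23}{36}=\frac{71}{60}$. If not, then $1-2s>\frac5{18}$. Since $|Y|\ge3$ and the sum of $Y$ is below $\frac23$, the multiset $Y$ consists either of at most four copies of $x$, or of two copies and one other number. In both cases $w(Y)\le\frac23$, and so $w(X)\le\frac{13}{12}$. This completes the proof of Lemma 3.3. ∎

*Proof of Theorem 2.4.* By Theorem 2.2 only the upper bound is needed, and by (3.1) we may assume $\lambda>\rho$. Then $x>\max(\alpha,1-1/\rho)$. This number is positive, because $\rho>1$ when $\alpha=0$. So $K$ is bounded in terms of $\alpha$ and $\beta$.

Take $O$ as in Lemma 3.2, and give each large element $a$ the weight $1-w(1-a)$. By that lemma, the total weight of $L$ is at least $|P|-\sum_{k=2}^K1/k$.

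A bin of an optimal packing with no large element weighs at most $\rho$, by Lemma 3.3. If it has a large element $a$, then $\alpha\ge\frac14$. It therefore holds at most one further element, of size at most $1-a$, and weighs at most $1$. Hence $|P|\le\rho L^*+\sum_{k=2}^K1/k$. ∎

## 4. Upper bounds for arbitrary lists

We now prove Theorem 2.3. The new difficulty is that an optimal bin may hold a large element $a$ and two small ones, and may then weigh as much as $\frac54$. We shall pass part of its weight to the optimal bin containing $z(a)$. Unless the bin of $a$ was bypassed, the receiving bin will be light enough to accept it.

We keep the conventions of §3. By (3.1) we may assume $\frac5{29}<x\le\frac12$. Then $K\le5$, and every small element weighs at least $\frac15$. Take $O$ and $w$ as in Lemma 3.2. Fix an optimal packing, and call its bins *optimal bins*.

Call a small element *wide* if it exceeds $\frac{1-x}2$. For small $s$ put
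$$u(s)=\begin{cases}\min\{\frac12,\ w(s)+\frac16\}&\text{if }s\text{ is wide},\\ w(s)&\text{otherwise.}\end{cases}$$
For large $a$, choose $u(a)$ so that the bin of $a$ in $P$ has total $u$-weight exactly $1$. Since $u\ge w$ on small elements, Lemma 3.2(i) gives
$$|P|\le u(L)+\tfrac12+\tfrac13+\tfrac14+\tfrac15=u(L)+\tfrac{77}{60}.\tag{4.1}$$

**LEMMA 4.1.** *An optimal bin $X$ with no large element has $u(X)\le\frac76$.*

*Proof.* Form $O'$ by adding to $O$ the sizes of all wide elements. Its least member is still $x$. The recursion refers only to smaller numbers, so $w_{O'}=w$ on $[0,\frac{1-x}2]$. A wide element $s$ has $1-2s<x\le s$, so it is a 2-piece with $w_{O'}(s)=\frac12$. Hence $u(X)\le w_{O'}(X)$.

Now $F_k\le\frac76$ for all $k\ge2$, and $\xi_k\le\frac5{29}$ for all odd $k\ge3$. Thus $\rho(\frac5{29},\frac12)=\frac76<\lambda$, and Lemma 3.3 applies to $O'$. ∎

Call a large element *blocked* if its bin in $P$ holds exactly one small element, and that element is not wide.

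**LEMMA 4.2.** *Let $X$ be an optimal bin containing a large element $a$.*

(i) *If $X$ has at most one small element, then $u(X)\le\frac76$. If moreover it has no wide element, then $u(X)\le1$.*

(ii) *Otherwise $X=\{a,p,q\}$ with $p\ge q$ and $q<\frac14$, and $u(X)\le1+w(q)\le\frac54$. If $a$ is not blocked, then $u(X)\le\frac{13}{12}$.*

*Proof.* Always $u(a)\le1$. If $p\in X$ is small, then $w(z(a))=w(1-a)\ge w(p)$ by Lemma 3.2(ii). So $u(a)\le1-w(p)$, which gives (i).

Since $x>\frac16$, the bin $X$ has at most two small elements. If it has two, $p\ge q$, then $q<\frac14$ and $p<\frac12-x<\frac13$. Neither is wide, so $u(X)\le1+w(q)$.

If the bin of $a$ in $P$ holds a second small element, then $u(a)\le1-w(p)-\frac15$. If $z(a)$ is wide, then $u(a)\le1-w(p)-\frac16$, because $w(p)\le\frac13$. In either case $u(X)\le\frac54-\frac16=\frac{13}{12}$. ∎

Exactly $\ell$ optimal bins contain a large element. So $u(L)\le\frac76(L^*-\ell)+\frac54\ell$, and (2.2) follows from (4.1).

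For (2.3), call an optimal bin *heavy* if its $u$-weight exceeds $\frac65$. By the last two lemmas, a heavy bin has the form $\{a,p,q\}$, with $a$ blocked and $w(q)>\frac15$. For each heavy bin such that the bin of $a$ in $P$ was not bypassed, *mark* the element $z(a)$. Different heavy bins mark different elements, and no marked element is wide.

Put $\omega=w(\frac{1-x}2)$. Every small element that is not wide has $u$-weight at most $\omega$.

**LEMMA 4.3.** *A marked element $z=z(a)$ satisfies*
$$\tfrac{1-x}2<1-a<z+x,\qquad z>\max(x,\tfrac15),\qquad2z+3x>1,\qquad u(z)=\omega.$$

*Proof.* Let $\{a,p,q\}$ be the heavy bin. Since $w(q)>\frac15$ and $q<\frac14$, the element $q$ is a 4-piece. Moreover $4q+x>1$, since otherwise (3.2) would give $w(q)\le\frac14(1-\frac15)=\frac15$.

As $a$ is blocked, the final gap of its bin in $P$ is $1-a-z$, and this is below $x$. Therefore
$$z+x>1-a\ge2q>\tfrac{1-x}2.$$
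It follows that $z>2q-x\ge q\ge\max(x,\frac15)$ and that $2z+3x>1$. Finally $z\le\frac{1-x}2<1-a$ and $w(z)=w(1-a)$, so $u(z)=w(z)=\omega$. ∎

**LEMMA 4.4.** *Let an optimal bin $X$ contain $j\ge1$ marked elements. Then $u(X)+\frac j{20}$ is at most $\frac65$ if $X$ contains a large element, and at most $\frac{19}{15}$ otherwise.*

*Proof.* Suppose $X$ contains a large element $a'$ and a marked element $z=z(a)$. If it contains nothing else, then $j=1$ and $u(X)\le1$ by Lemma 4.2(i).

Otherwise Lemma 4.3 gives
$$1-a'\ge z+x>1-a.$$
We claim that $a'$ is not blocked. Suppose it is, and let $z'=z(a')$. The final gap of its bin is below $x$, so $z'>1-a'-x\ge z$. Hence $z'$ was packed before $z$, at a time when the bin of $a$ was bare. It would have fitted there, since $z'\le\frac{1-x}2<1-a$. Yet it went into the bare bin of $a'$, whose gap was strictly greater. So the bin of $a$ was bypassed, contrary to the marking of $z$.

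Lemma 4.2(ii) now gives $u(X)+\frac j{20}\le\frac{13}{12}+\frac2{20}<\frac65$.

Next suppose $X$ has no large element. If $j\le2$, Lemma 4.1 gives the bound $\frac76+\frac2{20}=\frac{19}{15}$. So let $j\ge3$, and let $z$ be the least marked element of $X$. If $|X|=3$, then $z\le\frac13$. Hence $\omega\le\frac13$ and $u(X)+\frac j{20}\le1+\frac3{20}$.

Finally let $|X|\ge4$. By Lemma 4.3,
$$3z+2x>2z+3x>1\qquad\text{and}\qquad3z+\tfrac{1-x}2>\tfrac12+\tfrac52z>1.$$
So $X$ has exactly four elements, none of them wide. Since $3z+x\le1$, either $z\le\frac14$, or $z$ is a 3-piece and (3.2) gives $w(z)\le\frac13(1-\frac15)$. In both cases $\omega\le\frac4{15}$. Therefore
$$u(X)+\tfrac j{20}\le4\big(\tfrac4{15}+\tfrac1{20}\big)=\tfrac{19}{15}.\qquad∎$$

We can now finish the proof. For each marked element, move weight $\frac1{20}$ from the heavy bin that marked it to the optimal bin that contains it. By Lemmas 4.1, 4.2 and 4.4, the resulting weights satisfy the following bounds:

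- each optimal bin with no large element weighs at most $\frac{19}{15}$;
- each optimal bin with a large element weighs at most $\frac65$, except for at most $v$ heavy bins that marked nothing, which weigh at most $\frac54$.

Hence
$$u(L)\le\tfrac{19}{15}(L^*-\ell)+\tfrac65\ell+\tfrac1{20}v.$$
With (4.1) this is (2.3), and Theorem 2.3 is proved. ∎

## 5. Concluding remarks

On any interval of sizes, an AFD algorithm can have a worse asymptotic ratio than FFD only through its choices between bare bins. We close with three questions that our arguments leave open.

(i) What is the least additive constant in the bound $\frac{11}9L^*+\frac1{36}v+O(1)$? By [4] and Theorem 2.3 it lies between $\frac69$ and $\frac{77}{60}$.

(ii) What is the asymptotic ratio of FFD on lists with a prescribed value of $\theta=\ell/L^*$? It is $\frac{71}{60}$ at $\theta=0$, and we have shown that it is $\frac76+\frac\theta{12}$ for $\frac12\le\theta\le\frac23$. We do not claim that our bounds are sharp for other values.

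(iii) If each element is put in a uniformly random bin among the open bins in which it fits, where between $\frac{11}9$ and $\frac54$ does the asymptotic ratio for the expected number of bins lie?
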